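# DITHERED SIGN STOCHASTIC GRADIENT DESCENT FINDS LOCAL MINIMA AT THE SHARP RATE $N^{-4/15}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After $N$ stochastic gradient calls, signSGD is known to reach a point with gradient of order $N^{-1/4}$. That point may be a saddle. We improve both the rate and the kind of point reached, for objectives with a Lipschitz Hessian. We add uniform noise to the gradient before taking its sign, and report an average of consecutive iterates. Every update remains a fixed multiple of a sign vector, with no momentum or error feedback. Under bounded variance, this method finds an approximate local minimum with gradient $\tilde O(N^{-4/15})$. The rate improves to $\tilde O(N^{-2/7})$ when the noise has a bounded moment of order $7/3$. We prove that these exponents, and all those in between, are sharp for the method. Without the added noise, the same method cannot beat $N^{-1/4}$ under bounded variance.

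## 1 INTRODUCTION

Sign methods use one bit per gradient component, which makes them cheap to communicate. The paper *Convergence rate of sign stochastic gradient descent for non-convex functions*, called the original paper below, gave signSGD a non-convex guarantee. Its Theorem 1 bounds the smallest gradient 1-norm along the trajectory by $O(N^{-1/4}\log N)$ in expectation. Its experiments show that sign descent can orbit a saddle, and it leaves open when saddles are escaped efficiently.

**Our contribution:** we study the update

$$x_{k+1}=x_k-\delta\,\mathrm{sign}(\bar g_k+u_k),\qquad u_k\sim\mathrm{Uniform}[-\tau,\tau]^d, \tag{1}$$

where $\bar g_k$ is a mini-batch gradient and $u_k$ is called the *dither*. We prove that it reaches second-order stationary points with a better exponent than signSGD has for first-order points. Under bounded variance, the number of gradient calls needed for accuracy $\epsilon$ is $\epsilon^{-15/4}$ up to logarithms. We give matching upper and lower bounds.

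We need one assumption beyond those of the original paper: a Lipschitz Hessian, as is customary for second-order guarantees. The stochastic gradients need not be Lipschitz, symmetric, bounded or non-degenerate.

**Outline of paper:** Sections 3 and 4 state the assumptions and theorems. Section 5 compares rates, and Section 6 discusses limitations. The proofs are in Appendices A and B.

## 2 RELATED WORK

**Sign methods:** Bernstein et al. (2018) removed the logarithm by tuning to the horizon. Tao, Yu & Zhang (2026, arXiv:2605.06615) proved matching $N^{-1/4}$ upper and lower bounds for signSGD with a constant learning rate. Momentum gives this exponent with small batches (Sun et al., 2023; Jiang et al., 2025, arXiv:2507.12091). With a Lipschitz Hessian, momentum combined with extrapolated queries gives $N^{-2/7}$ for normalised and sign-type updates (Cutkosky & Mehta, 2020; Jang & Lee, 2026, arXiv:2605.05577). All these guarantees are first-order.

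**Saddle points:** Jin et al. (2021, arXiv:1902.04811) show that perturbed SGD finds approximate local minima in $\tilde O(\epsilon^{-4})$ calls under sub-Gaussian noise, with an extra factor $d$ if the stochastic gradients are not Lipschitz. Fang, Lin & Zhang (2019, arXiv:1902.00247) obtain $\tilde O(\epsilon^{-7/2})$ for Lipschitz stochastic gradients with bounded noise. We take from them the idea of analysing a local quadratic model and averaging iterates that stay in a ball. Proving escape by coupling two runs goes back to Jin et al. (2017).

**Compressed gradients:** the closest second-order result is by Avdiukhin & Yaroslavtsev (2021, arXiv:2105.10090). It covers the scaled sign compressor, uses full-precision error feedback, and needs $\tilde O(\epsilon^{-4})$ calls. Randomising the sign is a known device (Chen et al., 2020; Safaryan & Richtárik, 2021; Yu et al., 2026, arXiv:2604.15416). What is new here, to our knowledge, is the second-order guarantee for (1) and its sharp exponent.

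## 3 ASSUMPTIONS

Write $g(x)$ and $H(x)$ for the gradient and Hessian of $f:\mathbb R^d\to\mathbb R$. Unmarked norms are Euclidean or spectral.

**Assumption 1** (Lower bound). *We have $f\ge f^*$ everywhere, and $f(x_0)-f^*\le\Delta$.*

**Assumption 2** (Smoothness). *For all $x,y$, we have $|f(y)-f(x)-g(x)^T(y-x)|\le\frac L2\|y-x\|^2$.*

**Assumption 3** (Oracle). *For some $p\in[2,7/3]$, each query $x$ returns an independent estimate $\hat g(x)$ with*

$$\mathbb E\hat g(x)=g(x),\qquad \mathbb E|\hat g(x)_i-g(x)_i|^p\le\sigma^p\quad\text{for every }i.$$

Remark: with $p=2$, these are the original paper's three assumptions. Noise with more than $7/3$ moments is covered by $p=7/3$.

**Assumption 4** (Lipschitz Hessian). *For all $x,y$, we have $\|H(x)-H(y)\|\le\rho\|x-y\|$.*

Remark: Assumptions 2 and 4 give $\|H(x)\|\le L$. Following Nesterov & Polyak (2006), call $x$ an *$\epsilon$-local minimum* if

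$$\|g(x)\|\le\epsilon\qquad\text{and}\qquad H(x)\succeq-\sqrt{\rho\epsilon}\,I.$$

## 4 NON-CONVEX CONVERGENCE RATE OF DITHERED SIGNSGD

Informally, a suitably tuned run spends most of its time circling approximate local minima, and a short average locates one of them.

---

**Algorithm 1** Dithered signSGD

1. **Inputs:** $x_0$, learning rate $\delta>0$, dither width $\tau\ge0$, batch size $n$, horizon $K$, window $w$.
2. For $k=0,\dots,K+w-1$, average $n$ oracle calls at $x_k$ to get $\bar g_k$, and apply (1) with a fresh dither.
3. Draw $k^*$ uniformly from $\{0,\dots,K-1\}$ and return $\bar x=\frac1w\sum_{j=k^*}^{k^*+w-1}x_j$.

---

The algorithm makes $N=n(K+w)$ calls. Setting $\tau=0$ gives ordinary signSGD steps. Define

$$\kappa=\frac{L}{\sqrt{\rho\epsilon}},\qquad \alpha(p)=\frac{11}4+\frac1{p-1},$$

so that $\alpha(2)=15/4$ and $\alpha(7/3)=7/2$.

**Theorem 1** (Rate of convergence to local minima). *Let Assumptions 1–4 hold, and let $0<\epsilon\le L^2/\rho$. With the parameters of Appendix A.1, Algorithm 1 returns an $\epsilon$-local minimum with probability at least $0.9$, using*

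$$N=\tilde O\left[\left(1+\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\right)\left(d^2\kappa+d^3\frac{\sigma^2}{\epsilon^2}+d^{\frac32+\frac1{p-1}}\sqrt\kappa\,\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\right)\right] \tag{2}$$

*calls. Here $\tilde O$ hides an absolute constant and a fixed power of $\log(2d\kappa)$. For fixed problem constants, $N=\tilde O(\epsilon^{-\alpha(p)})$.*

**Theorem 2** (The exponent is sharp, and dither is needed). *There is an absolute $c>0$ with the following property. Let $d\ge2$, $p\in[2,7/3]$ and $0<\epsilon\le c$. Fix any inputs to Algorithm 1 with $N\le c\,\epsilon^{-\alpha(p)}$. Then some objective and oracle satisfying Assumptions 1–4 with $\Delta=L=\sigma=\rho=1$ give*

$$\mathbb P\big[\|g(\bar x)\|>\epsilon\big]\ge1/3.$$

*If $\tau=0$ and $p=2$, the same holds whenever $N\le c\,\epsilon^{-4}$.*

Here is the intuition for $p=2$, with all problem constants equal to one. Three constraints set the exponent.

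- A sign step changes the gradient by about $\delta$ in sharply curved directions. Unless $\delta\lesssim\max(\tau,\epsilon)$, this oscillation dictates every sign and hides a slope of size $\epsilon$.
- Dither makes the iterates diffuse at a temperature $\delta\tau$. Averaging removes the diffusion only while the objective looks quadratic, which requires $\delta\tau\lesssim\epsilon^{3/2}$.
- A slope of size $\epsilon$ may be carried by one sample in $\epsilon^{-2}$, and that sample moves the iterate by only $\delta$. Descending a slope of length $1/\epsilon$ then takes $\epsilon^{-3}/\delta$ calls.

Without dither we are held to $\delta\approx\epsilon$ and pay $\epsilon^{-4}$. With dither we can take $\delta\approx\tau\approx\epsilon^{3/4}$ and pay $\epsilon^{-15/4}$.

The usual proof of saddle escape reflects an isotropic perturbation along the escape direction. Such a reflection does not preserve the cube $\{\pm1\}^d$. We instead couple two runs whose dither signs occasionally differ in a single bit. Their laws are almost the same, yet near a saddle their paths separate exponentially.

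## 5 COMPARING THE CONVERGENCE RATE TO EARLIER WORK

The table shows the dependence on $\epsilon$, without logarithms. All rows but the first assume a Lipschitz Hessian.

| Method | Oracle | Stationarity | Calls |
|---|---|---|---|
| signSGD (original paper; Tao et al.) | bounded variance | first-order | $\epsilon^{-4}$ |
| Momentum and extrapolation (Cutkosky & Mehta; Jang & Lee) | bounded variance | first-order | $\epsilon^{-7/2}$ |
| Perturbed SGD (Jin et al.) | sub-Gaussian | second-order | $\epsilon^{-4}$ |
| Averaged SGD (Fang et al.) | bounded noise, Lipschitz samples | second-order | $\epsilon^{-7/2}$ |
| Error feedback (Avdiukhin & Yaroslavtsev) | bounded variance | second-order | $\epsilon^{-4}$ |
| **Theorem 1** | bounded variance | second-order | $\epsilon^{-15/4}$ |
| **Theorem 1** | bounded $7/3$ moment | second-order | $\epsilon^{-7/2}$ |

For $p=2$ and small $\epsilon$, the leading term of (2) is

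$$d^{5/2}\Delta L^{1/2}\rho^{1/4}\sigma^2\epsilon^{-15/4}.$$

The bound of Tao et al. under Assumptions 1–3 has leading term $d^3\Delta L\sigma^2\epsilon^{-4}$. It controls the 1-norm, which is the larger norm. Converting ours through $\|g\|_1\le\sqrt d\|g\|$ gives $\|g(\bar x)\|_1=\tilde O(N^{-4/15})$, but replaces $d^{5/2}$ by $d^{35/8}$. In the 1-norm we therefore gain in the exponent of $N$ and pay in dimension.

## 6 DISCUSSION

Theorem 1 tunes its parameters to $\epsilon$ and the problem constants, whereas the original schedule needs neither. Its guarantee holds in probability rather than in expectation. We have not optimised the powers of $d$ or of the logarithm.

Theorem 2 concerns Algorithm 1 with constant parameters. It does not rule out faster methods that use other schedules, output rules or memory. Indeed, if only a small gradient is wanted and $p=2$, momentum with extrapolation is faster.

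## 7 CONCLUSION

With dither and averaging, signSGD escapes saddles and passes the $N^{-1/4}$ rate while keeping its one-bit, memoryless update. Its exact exponent is $1/\alpha(p)$, which runs from $4/15$ to $2/7$. The sharp dependence on dimension remains open.

## A PROVING THE CONVERGENCE RATE OF DITHERED SIGNSGD

We cut the run into blocks. Some blocks decrease $f$ substantially, and these must be rare. A block near a saddle is soon followed by a decreasing block with constant probability, so saddle blocks are rare too. The remaining blocks yield local minima. Blocks are used only in the analysis.

We use the following form of Pinelis (1994, *Annals of Probability* 22, Theorem 3.5). If $X_j$ are martingale differences in Euclidean space with $\|X_j\|\le b_j$, and $V=\sum_j b_j^2$, then

$$\mathbb P\Big[\big\|\textstyle\sum_jX_j\big\|>\sqrt{2\ell V}\Big]\le2e^{-\ell}\qquad\text{for all }\ell>0. \tag{3}$$

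Orthogonality also gives $\mathbb E\|\sum_jX_j\|^2\le V$.

### A.1 Parameters

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. Let $\ell=\lceil C_0\log(2d\kappa)\rceil$, where the absolute constant $C_0$ is chosen large enough relative to all the hidden ones. Set

$$\gamma=\frac{\sqrt{\rho\epsilon}}2,\quad R=\frac{\gamma}{\rho\ell^5},\quad F=\gamma R^2,\quad G=\ell\sqrt{LF},\quad \beta=\frac{\gamma R}{\ell^3\sqrt d},$$

$$\tau=4\ell^2\sqrt d\,G,\quad \delta=\frac F{\ell^4d\tau},\quad \eta=\frac\delta\tau,\quad m_*=\Big\lceil\frac1{\eta\gamma}\Big\rceil,\quad J=\Big\lceil\ell^2\Big(1+\frac\Delta F\Big)\Big\rceil,$$

$$K=Jm_*,\quad w=\Big\lceil\frac{m_*}\ell\Big\rceil,\quad n=1+\left\lceil\frac{16\ell^4d^2\sigma^2}{\tau^2}+\frac{\ell^2}\tau\Big(\frac{4\sqrt d\,\sigma^p}\beta\Big)^{\frac1{p-1}}\right\rceil .$$

Substitution gives

$$d\delta^2=\frac{\eta F}{\ell^4},\qquad \eta L=\frac1{16\ell^{10}d^2},\qquad \beta=\frac{\tau\sqrt{\eta\gamma}}\ell,\qquad m_*=\lceil32\ell^{10}d^2\kappa\rceil\le e^{\ell/4}. \tag{4}$$

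Also $\gamma R=\epsilon/(4\ell^5)$, $F=\epsilon^{3/2}/(8\sqrt\rho\,\ell^{10})$ and $\tau=\epsilon\sqrt{2d\kappa}/\ell^2$. Hence $N\le2Jnm_*$ satisfies (2). It remains to prove the success probability.

### A.2 A single step

At a point with gradient $g$, write

$$\tau\,\mathrm{sign}(\bar g+u)=\tau s+q,\qquad s=\mathrm{sign}(u),\qquad\bar q=\mathbb Eq.$$

The vector $s$ is uniform on $\{\pm1\}^d$, and the step is $-\delta s-\eta q$.

**Lemma 1.**

*(a) If $\|g\|\le G$, then $\|\bar q-g\|\le\beta$ and $\mathbb E\|q\|^2\le\tau^2/\ell^2$.*

*(b) If $\|g\|^2\ge LF/4$, then $g^T\bar q\gtrsim LF+\|\bar q\|^2$.*

*Proof.* Averaging over $u$ shows that $\bar q_i$ is the mean of $\bar g_i$ clipped to $[-\tau,\tau]$. Put $\xi=\bar g_i-g_i$ and $b=\beta/\sqrt d$. We first show that

$$\mathbb E(|\xi|-\tau/2)_+\le b. \tag{5}$$

Split each sample's noise according to whether its magnitude is at most $n\tau/\ell^2$, and centre both parts. Averaging over the batch gives $\xi=\xi'+\xi''$. The large part satisfies

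$$\mathbb E|\xi''|\le2\sigma^p(n\tau/\ell^2)^{1-p}\le b/2.$$

The small part $\xi'$ is a sum of independent centred terms bounded by $2\tau/\ell^2$, with total variance at most $\sigma^2/n\le\tau^2/\ell^4$. Bernstein's inequality gives $\mathbb P[|\xi'|\ge t]\le2\exp(-\ell^2t/(2\tau))$ for $t\ge\tau/2$. Integrating,

$$\mathbb E(|\xi'|-\tau/2)_+\le\tau e^{-\ell^2/4}\le b/2,$$

because $\tau/b\le\ell m_*$ by (4). This proves (5).

If $|g_i|\le\tau/2$, then (5) gives $|\bar q_i-g_i|\le b$. If $|g_i|>\tau/2$, then (5) and the monotonicity of clipping give $\mathrm{sign}(g_i)\bar q_i\ge\tau/2-b\ge\tau/4$.

The bias bound in (a) follows since $G\le\tau/2$. Given $\bar g$, the entry $q_i$ is nonzero with probability at most $|\bar g_i|/(2\tau)$, and $|q_i|\le2\tau$. Thus

$$\mathbb E\|q\|^2\le2\tau\,\mathbb E\|\bar g\|_1\le2\tau\big(\sqrt d\,G+d\sigma/\sqrt n\big)\le\tau^2/\ell^2.$$

For (b), let $\Psi=\sum_i\min(g_i^2,\tau|g_i|/2)$. Then $\Psi\ge\min(\|g\|^2,\tau^2/4)\ge LF/4$. The two coordinate estimates and $|\bar q_i|\le\tau$ give

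$$g^T\bar q\ge(\Psi-\beta^2)/2,\qquad\|\bar q\|^2\le4\Psi+2\beta^2.$$

Since $\beta^2\le LF/\ell^6$, the claim follows. $\square$

### A.3 A single block

Extend the Markov chain (1) indefinitely. Each block starts where the previous one ends. When discussing one block, we restart time at $0$, translate its starting point to the origin, and condition on the past. Write $g=g(0)$, $H=H(0)$ and $g_k=g(x_k)$. The block ends at a stopping time $\theta\le m_*$, defined below.

If $\|g\|^2>LF$, call the block **fast**. It ends when $\|x_k\|\ge\frac12\sqrt{F/L}$ or when $k=m:=\lceil1/(\eta L)\rceil$, whichever comes first.

**Lemma 2.** *A fast block satisfies $f(0)-\mathbb Ef(x_\theta)\gtrsim F$.*

*Proof.* For $k<\theta$ we have $\|g_k\|^2\ge LF/4$, so Lemma 1(b) applies. Let $X=\eta\,\mathbb E\sum_{k<\theta}g_k^T\bar q_k$. The curvature cost of a step is $Ld\delta^2/2=\eta LF/(2\ell^4)$, so Assumption 2 gives $f(0)-\mathbb Ef(x_\theta)\ge X/2$.

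Lemma 1(b) gives $X\gtrsim\eta LF\,\mathbb E\theta\ge F\,\mathbb P[\theta=m]$. Splitting the displacement into drift and martingale parts gives

$$\frac F{4L}\,\mathbb P[\theta<m]\le\mathbb E\|x_\theta\|^2\le2\eta^2m\,\mathbb E\sum_{k<\theta}\|\bar q_k\|^2+2d\delta^2\,\mathbb E\theta\lesssim\frac XL .$$

Together these bounds give $X\gtrsim F$. $\square$

Now suppose that $\|g\|^2\le LF$. Define

$$\lambda_0=\max(\gamma,-\lambda_{\min}(H)),\qquad S_\lambda=g^T(H+2\lambda I)^{-1}g .$$

Since $S_L\le\|g\|^2/L\le F$, there is a least $\lambda\in[\lambda_0,L]$ with $S_\lambda\le F$. Fix this $\lambda$. If $S_\lambda=F$, call the block **steep**. Otherwise $\lambda=\lambda_0$ by continuity, and we call the block a **saddle** block if $\lambda>\gamma$ and **good** if $\lambda=\gamma$.

Let $Q(x)=g^Tx+\frac12x^THx$, and write

$$x_{k+1}=x_k-\eta\big(\nabla Q(x_k)+e_k+\zeta_k\big),\qquad e_k=\bar q_k-\nabla Q(x_k). \tag{6}$$

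The $\zeta_k$ are martingale differences with $\eta^2\|\zeta_k\|^2\le4d\delta^2=4\eta F/\ell^4$.

Put $m=\lceil1/(\eta\lambda)\rceil$. The block **fails**, and ends, at the first $k\le m$ for which

$$\|x_k\|>\ell R,\qquad\text{or}\qquad\|g_k\|>G,\qquad\text{or}\qquad\Big\|\eta\sum_{j<k}\zeta_j\Big\|>R.$$

If there is no such $k$, it **succeeds** and ends at $m$. For $k<\theta$, Lemma 1(a) and Assumption 4 give

$$\|e_k\|\le\beta+\rho\ell^2R^2/2\le2\gamma R/\ell^3. \tag{7}$$

**Lemma 3.** *A block that is not fast fails with probability at most $e^{-\ell/2}$, and*

$$\mathbb Ef(x_\theta)-f(0)\le-S_\lambda/4+O(F/\ell^2).$$

*Proof.* Let $B=I-\eta H$. The eigenvalues $h$ of $H$ lie in $[-\lambda,L]$, and $\eta\lambda m\le2$. For $h\ge0$ we have $\eta h(1-\eta h)^j\le1/(j+1)$. Hence, for $0\le j\le m$,

$$\|B^j\|\lesssim1,\qquad\|HB^j\|\lesssim\min\Big(L,\frac1{\eta(j+1)}\Big),\qquad\big\||H|^{1/2}B^j\big\|^2\lesssim\frac1{\eta(j+1)}. \tag{8}$$

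Set $\zeta_j=e_j=0$ for $j\ge\theta$. For $k\le m$ define

$$y_k=-\eta\sum_{j<k}B^jg,\qquad z_k=-\eta\sum_{j<k}B^{k-1-j}\zeta_j,\qquad r_k=-\eta\sum_{j<k}B^{k-1-j}e_j.$$

Then $x_k=y_k+z_k+r_k$ for $k\le\theta$. We bound the three parts in turn.

*The deterministic part.* We have $y_k=-\phi_k(H)g$, where $\phi_k(h)=\eta\sum_{j<k}(1-\eta h)^j$. This function satisfies $h\phi_k(h)\le1$ and $\lambda\phi_k(h)\lesssim1$, so $\phi_k(h)\lesssim1/(h+2\lambda)$.

Also $\phi_m(h)\ge1/(h+2\lambda)$. For $h\le0$ this follows from $\phi_m(h)\ge1/\lambda$. For $h>0$ it follows from $\phi_m(h)\ge(1-e^{-h/\lambda})/h\ge1/(h+\lambda)$.

Working in an eigenbasis, and using (8) and $\nabla Q(y_k)=B^kg$, we obtain

$$\|y_k\|^2\lesssim\frac{S_\lambda}\lambda\le R^2,\qquad\|\nabla Q(y_k)\|^2\lesssim LF,\qquad\|\nabla Q(y_m)\|^2\lesssim\lambda S_\lambda\le\lambda F,\qquad Q(y_m)\le-\frac{S_\lambda}2.$$

*The remainder.* By (7), (8) and $\log m\le\ell$,

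$$\|r_k\|\lesssim\frac{\gamma R}{\lambda\ell^3},\qquad\|Hr_k\|\lesssim\frac{\gamma R}{\ell^2}.$$

*The noise.* For fixed $k$, the quantity $V$ in (3) is bounded using (8). It is

- $O(F/(\lambda\ell^4))$ for $z_k$ and for $\eta\sum_{j<k}\zeta_j$;
- $O(LF/\ell^4)$ for $Hz_k$;
- $O(F/\ell^3)$ for $|H|^{1/2}z_k$.

Apply (3) to $z_k$, $\eta\sum_{j<k}\zeta_j$ and $Hz_k$ for every $k\le m$. Outside an event of probability $6me^{-\ell}\le e^{-\ell/2}$, every $k\le\theta$ satisfies

$$\|x_k\|\lesssim R,\qquad\Big\|\eta\sum_{j<k}\zeta_j\Big\|\le R,\qquad\|g_k\|\le\|\nabla Q(x_k)\|+\frac\rho2\|x_k\|^2\lesssim\sqrt{LF}.$$

These bounds exclude failure.

On success, $f(x_m)-f(0)\le Q(x_m)+\rho\ell^3R^3\le Q(x_m)+F/\ell^2$, and

$$Q(x_m)\le-\frac{S_\lambda}2+\|\nabla Q(y_m)\|\big(\|z_m\|+\|r_m\|\big)+\big\||H|^{1/2}z_m\big\|^2+\|r_m\|\|Hr_m\|.$$

The terms after the first are nonnegative. By the estimates above, their total expectation is $O(F/\ell^2)$.

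On failure, $\|x_\theta\|\le\ell R+\delta\sqrt d\le2\ell R$. Since $\|g\|\le LR$, Assumption 2 gives $f(x_\theta)-f(0)\lesssim L\ell^2R^2\le m_*\ell^2F$. Multiplied by $e^{-\ell/2}$, this is also $O(F/\ell^2)$. Success has probability at least $1/2$, which completes the proof. $\square$

Call fast and steep blocks **decreasing**. By Lemmas 2 and 3, each lowers $f$ in expectation by at least an absolute constant times $F$.

### A.4 Escaping a saddle

**Lemma 4.** *Consider $4\ell$ consecutive blocks, the first of which is a saddle block. Conditionally on the past, one of them is decreasing with probability at least $0.3$.*

*Proof.* Use the notation of the first block. Let $v$ be a unit vector with $Hv=-\lambda v$, and put $\mu=\eta\lambda$ and $M=\ell m$. Then $\|B\|=1+\mu$ and $Bv=(1+\mu)v$. Define

$$\mathcal R=\{x:\|x\|\le\ell^3R,\ \|g(x)\|\le G\},$$

and let $\mathcal E$ be the event that $x_0,\dots,x_M\in\mathcal R$. We first show that $\mathbb P[\mathcal E]\le0.6$.

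*A second run.* Let $a_k=\sqrt\mu/10$ for $k<m$, and $a_k=0$ afterwards. By (4), $a_k\|v\|_1\le\ell^{-2}$. Form $s'_k$ from $s_k$ by selecting at most one index, where $i$ is selected with probability $a_k|v_i|$, and overwriting that entry with $\mathrm{sign}(v_i)$. Then $s_k'$ has density $1+a_kv^Ts$ with respect to the uniform law on the cube, and

$$\mathbb E[s_k'-s_k]=a_kv,\qquad\mathbb E\|s'_k-s_k\|^2=2a_k\|v\|_1\le2/\ell^2.$$

Let $x'$ start at the origin and follow (1) with dither signs $s'_k$. It uses its own independent dither magnitudes and oracle calls. Define $\mathcal E'$ for $x'$ as $\mathcal E$ was defined for $x$.

The relative entropy of the second run's law with respect to the first is at most $\sum_ka_k^2\le1/50$. Pinsker's inequality gives $\mathbb P[\mathcal E']\ge\mathbb P[\mathcal E]-0.1$.

*The runs separate.* Write $\mathbb E_k$ for expectation given the past of both runs. When $x'_k\in\mathcal R$, the density formula, Cauchy–Schwarz and Lemma 1(a) give

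$$\|\mathbb E_kq_k'-g(x_k')\|\le\beta+a_k\tau/\ell,\qquad\mathbb E_k\|q'_k\|^2\le2\tau^2/\ell^2.$$

On the ball of radius $\ell^3R$, the Hessian differs from $H$ by at most $\gamma/\ell^2$. So, until either run leaves $\mathcal R$, the difference $D_k=x_k-x'_k$ satisfies

$$D_{k+1}=BD_k+\delta a_kv+\xi_k+\omega_k,$$

where

$$\mathbb E_k\xi_k=0,\qquad\mathbb E_k\|\xi_k\|^2\lesssim\frac{\delta^2}{\ell^2},\qquad\|\omega_k\|\le\frac\mu{\ell^2}\|D_k\|+\frac{3\delta\sqrt\mu}\ell.$$

After either run leaves, define $D_k$ by the same recursion with $\xi_k=\omega_k=0$.

Let $A=\delta/\sqrt\mu$. Solving the recursion gives $(1+\mu)^{-k}D_k=c_kv+Z_k$, where

$$c_k=\frac A{10}\Big(1-(1+\mu)^{-\min(k,m)}\Big),\qquad Z_k=(1+\mu)^{-k}\sum_{j<k}B^{k-1-j}(\xi_j+\omega_j).$$

Put $Z^*=\max_{k\le M}\mathbb E\|Z_k\|$, which is finite. Using orthogonality for the $\xi_j$ and the triangle inequality for the $\omega_j$,

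$$Z^*\le O(A/\ell)+\frac{M\mu}{\ell^2}(A+Z^*).$$

Since $M\mu\le2\ell$, we get $Z^*\lesssim A/\ell$. Also $(1+\mu)^m\ge2$, so $c_M\ge A/20$. By Markov's inequality, with probability at least $0.9$,

$$\|D_M\|\ge2^\ell A/40>2\ell^3R.$$

The last step uses $A\ge\delta\sqrt d\ge R/(\ell^2\sqrt{m_*})$ and (4).

On $\mathcal E\cap\mathcal E'$ we have $\|D_M\|\le2\ell^3R$, so $\mathbb P[\mathcal E\cap\mathcal E']\le0.1$. Therefore $2\mathbb P[\mathcal E]-0.1\le\mathbb P[\mathcal E]+\mathbb P[\mathcal E']\le1.1$, that is, $\mathbb P[\mathcal E]\le0.6$.

*Returning to blocks.* Suppose that none of the $4\ell$ blocks is decreasing and none fails. Their iterates then have norm at most $4\ell^2R$ and lie in $\mathcal R$. Each block has parameter $\lambda'\le\lambda+\gamma/\ell^2\le2\lambda$, so it lasts at least $m/4$ steps. Together they cover $M$ steps, and $\mathcal E$ occurs.

The probability that some block fails is at most $4\ell e^{-\ell/2}\le0.1$. So a decreasing block occurs with probability at least $1-0.6-0.1$. $\square$

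### A.5 Proof of Theorem 1

Consider the blocks that start before time $K$, together with the next $4\ell$ blocks. Their number is bounded, and whether a block belongs to this list is known when it starts. Let $n_D$, $n_S$ and $n_G$ be the expected numbers of decreasing, saddle and good blocks in the list.

Telescoping Lemmas 2 and 3 and using Assumption 1 gives

$$n_D\lesssim\Delta/F+(n_S+n_G)/\ell^2.$$

Apply Lemma 4 to each saddle block that starts before $K$. Each decreasing block is counted at most $4\ell$ times, so

$$0.3\,(n_S-4\ell)\le4\ell\,n_D.$$

A good block succeeds with probability at least $1/2$, and it then lasts $m_*$ steps. At most $J$ successful good blocks start before $K$, so

$$n_G\le2J+4\ell.$$

Since $J\ge\ell^2(1+\Delta/F)$, these three inequalities give $n_D\lesssim J/\ell^2$ and $n_S\lesssim J/\ell$. The expected number of failed good blocks is at most $n_Ge^{-\ell/2}\lesssim J/\ell$.

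Every block lasts at most $m_*$ steps. Hence the expected number of times $k<K$ outside successful good blocks is $O(K/\ell)$. At most $Jw=O(K/\ell)$ further times lie within $w$ steps of the end of such a block. So, with probability $1-O(1/\ell)\ge0.9$, the iterates $x_{k^*},\dots,x_{k^*+w}$ all lie in one successful good block.

Work on this event, in the notation of that block. Since $\nabla Q$ is affine, averaging (6) gives

$$\nabla Q(\bar x)=\frac{x_{k^*}-x_{k^*+w}}{\eta w}-\frac1w\sum_{j=k^*}^{k^*+w-1}(\zeta_j+e_j).$$

We have $\eta w\ge1/(\gamma\ell)$ and $\|\bar x\|\le\ell R$. The definition of success, (7) and Assumption 4 yield

$$\|g(\bar x)\|\le\gamma\ell(2\ell R+2R)+\frac{2\gamma R}{\ell^3}+\frac{\rho\ell^2R^2}2=O(\epsilon/\ell^3)\le\epsilon.$$

Finally, a good block has $H\succeq-\gamma I$, so

$$\lambda_{\min}(H(\bar x))\ge-\gamma-\rho\ell R\ge-2\gamma=-\sqrt{\rho\epsilon}.\qquad\square$$

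## B PROVING THAT THE RATE IS SHARP

We prove Theorem 2 in four cases, each excluding the earlier ones. Instances may be translated, so we may choose the starting point. They use only one or two coordinates and ignore the rest. The oracle is exact except in Case 4. Put $T=\delta\tau$. We first choose a large absolute constant $C_1$, and then a small enough $c$.

**Case 1: $\delta\ge1$ or $\tau\ge1/\epsilon$.** Start at $0$ in one dimension. Let $f_1'$ rise smoothly from $-2\epsilon$ to $2\epsilon$ across $[0,\frac12]$ and be constant on either side. Let $f_2'$ do the same across $[\frac12,1]$. For small $\epsilon$, both functions satisfy the assumptions, and the sets $\{|f_1'|\le\epsilon\}$ and $\{|f_2'|\le\epsilon\}$ are disjoint.

If $\delta\ge1$, the derivatives agree on $\delta\mathbb Z$, so the two runs have the same law. If $\tau\ge1/\epsilon$, every step goes right with probability within $\epsilon^2$ of $\frac12$. The relative entropy between the runs is then $O(N\epsilon^4)=O(c)$. Either way their total variation distance is at most $1/3$, so one of the two success probabilities is at most $2/3$.

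**Case 2: $\delta\ge8\max(\tau,\epsilon)$.** We adapt the diagonal counterexample of Karimireddy et al. (2019). Start at the origin and take

$$f(y,z)=\tfrac14(y+z-\delta)^2+2\epsilon\sin(y-z).$$

Since $\delta<1$, the assumptions hold. The partial derivatives are $-\delta/2\pm2\epsilon$ at $(0,0)$, and $\delta/2\pm2\epsilon$ at $(\delta,\delta)$. All exceed $\tau$ in magnitude, so the run alternates between these two points. Every average lies on the diagonal, where $\|g\|\ge2\sqrt2\,\epsilon$.

In the remaining cases $\delta<8\max(\tau,\epsilon)$ and $T<1/\epsilon$. Both use the one-dimensional instance

$$f'(x)=2\epsilon-\Big(\sqrt{1+x_-^2}-1\Big),\qquad x_-=\max(-x,0),\qquad x_0=\frac1{4\epsilon}.$$

Here $f''$ is bounded by $1$ and is $1$-Lipschitz, and $f(x_0)-\inf f=\frac12+O(\epsilon^{3/2})\le1$. Since $f'=2\epsilon$ on $[0,\infty)$, it suffices to show that $\mathbb P[\bar x<0]\le2/3$.

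**Case 3: $T\ge C_1\epsilon^{3/2}$.** Here $\tau\ge\epsilon$, since otherwise $T<8\epsilon^2$. Thus $\delta<8\tau$. Define

$$D=\max(T^{1/3},T^{1/2}),\qquad U=\frac{\min(T,1)}{8\epsilon}.$$

Then $\delta\le3D$ and $U\le x_0$. Also $U/D\ge\frac18\min(C_1^{2/3},\epsilon^{-1/2})$, which we can make as large as we like. In particular, $T/D\ge12\epsilon$. The inequality $\sqrt{1+D^2}-1\ge\frac13\min(D^2,D)=T/(3D)$ then gives $f'(x)\le-T/(6D)$ for $x\le-D$.

The iterates walk on $x_0+\delta\mathbb Z$. They step right with probability $(1-a(x))/2$, where $a(x)$ is $f'(x)/\tau$ clipped to $[-1,1]$. Let $b$ be the largest lattice point not exceeding $U$. Define a comparison walk $x'$ on the lattice points up to $b$ by

$$a'(x)=\begin{cases}-\delta/(6D),&x\le-D,\\ \delta/(4U),&-D<x<b,\\ 1,&x=b.\end{cases}$$

Then $a'\ge a$. The comparison walk has a stationary law $\pi$ with

$$\frac{\pi(x+\delta)}{\pi(x)}=\frac{1-a'(x)}{1+a'(x+\delta)}.$$

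On $(-D,b]$ there are on the order of $U/\delta$ points, and their masses agree up to an absolute factor. To the left of $-D$, the mass shrinks by at least a factor $e^{\delta/(3D)}$ per step. Therefore

$$\pi(x)\lesssim\frac\delta U\,e^{-x_-/(3D)},\qquad\text{and so}\qquad\mathbb E_\pi(D-x)_+\lesssim\frac{D^2}U.$$

Start $x'$ from $\pi$ conditioned on having the same lattice parity as $x_0$. Each parity class has mass $1/2$, so the law of $x'_k$ is at most $2\pi$ for all $k$.

Drive both walks with the same uniform random variables. When they coincide, $x'$ steps right only if $x$ does. Otherwise they are at least $2\delta$ apart. Hence $x'_k\le x_k$ for all $k$. By Markov's inequality and convexity,

$$\mathbb P[\bar x<0]\le\frac{\mathbb E(D-\bar x)_+}D\le\frac{\max_k\mathbb E(D-x'_k)_+}D\lesssim\frac DU.$$

This is at most $2/3$ for our choice of constants.

**Case 4: $T<C_1\epsilon^{3/2}$.** Now $\delta^2\le\max(8T,64\epsilon^2)$, so $\delta\lesssim\epsilon^{3/4}$. If $\tau=0$, we even have $\delta<8\epsilon$.

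We use a rare-spike oracle, in the manner of Arjevani et al. (2023) and Tao et al. (2026). Let $\nu=(6\epsilon)^{p/(p-1)}$. For $x\ge0$, return

$$\hat g(x)=-\epsilon+\frac{3\epsilon}\nu Y,\qquad Y\sim\mathrm{Bernoulli}(\nu).$$

For $x<0$, return the exact derivative. The oracle is unbiased, and the $p$-th moment of its noise is at most $(3\epsilon)^p(\nu^{1-p}+1)\le1$.

Until the run enters $(-\infty,0)$, a step whose batch contains no spike moves *right* with probability $\frac12(1+\min(1,\epsilon/\tau))$, read as $1$ when $\tau=0$. By the gambler's ruin formula, these steps ever accumulate a leftward displacement of $1/(8\epsilon)$ with probability at most $e^{-1/(4T)}$. This probability is zero if $\tau\le\epsilon$, and at most $1/3$ in any case.

The steps containing a spike have expected total length at most $N\nu\delta$. To reach $(-\infty,0)$ from $1/(4\epsilon)$, one of the two kinds of step must contribute $1/(8\epsilon)$. Thus

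$$\mathbb P[\bar x<0]\le\mathbb P\big[\min_kx_k<0\big]\le\tfrac13+8\epsilon N\nu\delta.$$

In general $\epsilon\nu\delta\lesssim\epsilon^{1+\frac p{p-1}+\frac34}=\epsilon^{\alpha(p)}$. For $\tau=0$ and $p=2$, we have $\epsilon\nu\delta\lesssim\epsilon^4$. Under the corresponding bound on $N$, the last term is $O(c)\le1/3$. $\square$
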